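\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Maximin designs for random coefficients of unknown dispersion]{Maximin efficient designs in multiple linear regression models with random coefficients of unknown dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

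\begin{abstract}
We determine how much $D$-efficiency is lost in $K$-factor random coefficient regression with one observation per unit when the design is chosen without knowing the dispersion matrix. For equi-correlated slopes with a common variance the loss is of order $1/K$, and we give a maximin design in closed form for every even $K$. For uncorrelated slopes with arbitrary variances the best guarantee is $(\log K+2+o(1))/K$, attained by three-level designs that vary about $\log K$ factors per run. For bounded variances and unknown correlations we find the sharp asymptotics and decide when the full factorial is asymptotically maximin.
\end{abstract}

\maketitle

\section{Introduction}
When the coefficients of a regression model vary between units and each unit is observed once, the variance of a response is a quadratic function of the experimental setting. A good design then depends on the dispersion matrix $D$ of the coefficients. For linear regression on the cube $[-1,1]^K$, $D$-optimal designs for uncorrelated coefficients were found by Gra{\ss}hoff, Doebler, Holling and Schwabe \cite{GDHS}, and algorithms were developed by Gaffke, Gra{\ss}hoff and Schwabe \cite{GGS}. Gra{\ss}hoff, Holling, R\"ottger and Schwabe \cite{GHRS} treated equi-correlated slopes. They introduced rhombic designs and described how the optimal support moves between the vertices and the interior as $D$ runs through their model cone.

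These papers take $D$ as given, although the variances of the coefficients will rarely be known before their means have been estimated. We therefore ask which efficiency a single design can guarantee across all optimality regions at once. This is the maximin efficiency criterion of M\"uller \cite{Mueller} and Dette \cite{Dette}. Such problems are seldom solved explicitly when there are many unknown parameters, and the support of a solution often grows without bound with the parameter range \cite{BD}. The closest results we know of are those of Prus \cite{Prus} on minimax designs for prediction in random coefficient models, worked out for straight line and quadratic regression, and of Wiens \cite{Wiens} on minimax loss under heteroscedastic errors. We are not aware of a result on maximin efficiency in the present model.

The answer depends on whether the factors are known to be equally noisy. After preparations in Sections~\ref{s:setup} and \ref{s:known}, we show in Section~\ref{s:cone} that one design has efficiency $1-O(1/K)$ on the whole model cone of \cite{GHRS}. For even $K$, a rhombic vertex design with an added centre point is exactly maximin. Section~\ref{s:three} allows the slopes to have different variances. We reduce the worst case over all diagonal $D$ to $K+1$ explicit limits and deduce that the maximin efficiency is $(\log K+2+O(1/\log K))/K$. Every design that comes close to this value moves about $\log K$ factors away from the centre in almost all of its runs. The order $\log K/K$ persists when the variances are bounded, and when the slopes have an unknown correlation matrix that is bounded away from singularity. There the full factorial is asymptotically maximin if and only if no slope variance is allowed to exceed the variance of the intercept. Section~\ref{s:small} lists exact maximin designs for up to six factors, and Section~\ref{s:discussion} states what remains open.

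\section{General setup}\label{s:setup}
Let $\cX=[-1,1]^K$, $p=K+1$ and $f(x)=(x_0,x_1,\dots,x_K)^T$ with $x_0=1$. Observations are independent, and an observation at $x\in\cX$ has mean $f(x)^T\beta$ and variance $\sigma^2(x)=f(x)^TDf(x)$. As in \cite{GHRS}, the observational error is counted as part of the random intercept, which is uncorrelated with the slopes. Efficiencies do not depend on the scale of $D$, so we normalize
\[
D=\begin{pmatrix}1&0\\0&D_1\end{pmatrix},\qquad \sigma^2(x)=1+x^TD_1x,
\]
with $D_1\succeq0$. The diagonal entries $v_1,\dots,v_K$ of $D_1$ are the slope variances.

A design $\xi$ is a finitely supported probability measure on $\cX$. We regard $x$ as a random vector with law $\xi$, so that the information matrix for $\beta$ is $M(\xi;D)=\EE[f(x)f(x)^T/\sigma^2(x)]$. This matrix also governs the large-sample covariance of weighted least squares when the variances at the support points are estimated from replications. Ignorance of $D$ thus matters, asymptotically, only at the planning stage.

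\begin{defn}
For a class $\cD$ of dispersion matrices let
\[
\eff(\xi;D)=\left(\frac{\det M(\xi;D)}{\max_\eta\det M(\eta;D)}\right)^{1/p},\qquad
\eff(\xi;\cD)=\inf_{D\in\cD}\eff(\xi;D).
\]
The \emph{maximin efficiency} is $\eff^*(\cD)=\sup_\xi\eff(\xi;\cD)$, and a design attaining it is \emph{maximin}.
\end{defn}

We study the following classes.
\begin{itemize}
\item The \emph{model cone} $\cC_K$, for $K\ge2$, is given by $D_1=(d_1-d_2)I_K+d_2\one\one^T\succeq0$. In contrast to \cite{GHRS} we admit $D_1=0$, which by continuity changes no infimum.
\item For $0<\tau\le\infty$ and $0\le\lambda\le1$, the class $\cD_K(\tau,\lambda)$ is given by $v_k\le\tau$ for all $k$ and $D_1\succeq\lambda\diag(v_1,\dots,v_K)$. Thus $\lambda$ is a lower bound for the eigenvalues of the correlation matrix of the slopes.
\item The class $\cD_K=\cD_K(\infty,1)$ consists of all diagonal dispersion matrices.
\end{itemize}

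The map $\xi\mapsto\eff(\xi;\cD)$ is concave. Hence it does not decrease when $\xi$ is averaged over a group of signed permutations that preserves $\cD$. For $\cD_K(\tau,\lambda)$ we may therefore restrict to \emph{invariant} designs, meaning designs invariant under all permutations and all sign changes of the factors. For $\cC_K$ the group is $\mathrm{Sym}(K)\times\{\pm1\}$.

Logarithms are natural. We will often meet the numbers
\[
c_n=\frac{(n+1)^{n+1}}{n^n},\qquad c_0=1,\quad c_1=4,\qquad en\le c_n\le e(n+1).
\]
As a function of real $n$, $c_n$ is concave, since $c''/c=\log^2(1+1/n)-1/(n(n+1))\le0$. Consequently
\begin{equation}\label{eq:c}
c_n\le c_{n-1}+3\qquad\text{and}\qquad e\le\frac{c_n-1}{n}\le3\qquad(n\ge1).
\end{equation}

\section{Multiple linear regression with known dispersion}\label{s:known}
For a design $\xi$ and slope variances $v_1,\dots,v_K$ we write
\[
m_k=\EE\left[\frac{x_k^2}{1+\sum_{j=1}^Kv_jx_j^2}\right],\qquad k=0,\dots,K.
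\]

\subsection{Diagonal dispersion matrix}
Factorial designs on a sub-box of $\cX$ are $D$-optimal for diagonal $D$, see \cite{GDHS}. We need the optimal value and include its short derivation. Let $\mu\in[1/p,1]$ be the solution of
\begin{equation}\label{eq:mu}
\mu+\sum_{k=1}^K(\mu-v_k)_+=1,
\end{equation}
and put $\tilde v_0=\mu$ and $\tilde v_k=\max(v_k,\mu)$ for $k\ge1$.

\begin{lemma}\label{l:local}
For diagonal $D$ we have $\max_\eta\det M(\eta;D)=\prod_{k=0}^K(p\tilde v_k)^{-1}$. In particular, every invariant design satisfies
\begin{equation}\label{eq:eff}
\eff(\xi;D)^p=\prod_{k=0}^Kp\,\tilde v_km_k.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:mu}, $\sigma^2(x)-\sum_{k=0}^K\tilde v_kx_k^2=\sum_{k=1}^K(\mu-v_k)_+(1-x_k^2)\ge0$ on $\cX$. So $\sum_k\tilde v_km_k\le1$ for every design. Hadamard's inequality and the AM--GM inequality give the upper bound. It is attained by the full factorial with levels $\pm\sqrt{\mu/\tilde v_k}$, on which $\sigma^2=p\mu$. Finally, an invariant design has $M(\xi;D)=\diag(m_0,\dots,m_K)$.
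\end{proof}

\subsection{Non-diagonal dispersion matrix}
Correlations between the slopes cannot lower the determinant of an invariant design. They lower its efficiency only because a competitor may exploit them.

\begin{lemma}\label{l:corr}
Let $\xi$ be invariant and $D\in\cD_K(\infty,\lambda)$. Then $\det M(\xi;D)\ge m_0m_1\cdots m_K$, and
\begin{equation}\label{eq:lower}
\eff(\xi;D)^p\ge m_0\prod_{k=1}^Km_k\max(1,p\lambda v_k).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma_\circ^2=1+\sum_kv_kx_k^2$, $M_\circ=\diag(m_0,\dots,m_K)$ and $B=\EE[ff^T\sigma^2/\sigma_\circ^4]$. The second moment matrix of $(f/\sigma,\,f\sigma/\sigma_\circ^2)$ has diagonal blocks $M(\xi;D)$ and $B$ and off-diagonal block $M_\circ$. Hence $(\det M_\circ)^2\le\det M(\xi;D)\det B$. The average of $\sigma^2$ over all sign changes is $\sigma_\circ^2$, so $B_{kk}=m_k$. Hadamard's inequality gives $\det B\le\det M_\circ$, and the first claim follows.

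Since $\sigma^2\ge1+\sum_k\lambda v_kx_k^2$, the optimal determinant for $D$ is at most that for $\diag(1,\lambda v_1,\dots,\lambda v_K)$. By Lemma~\ref{l:local} and $\mu\ge1/p$, the latter is at most $\prod_{k\ge1}\max(1,p\lambda v_k)^{-1}$.
\end{proof}

\section{Maximin designs on the model cone}\label{s:cone}
Let $\xi(w_0,w_1,w_2)$ be the design that spreads the weights $w_0,w_1,w_2$ uniformly over three orbits. The first is the centre $\{0\}$ and the second is $\{\pm\one\}$. The third consists of the points with $\lfloor K/2\rfloor$ entries $1$, equally many entries $-1$ and, for odd $K$, one entry $0$.

\begin{thm}\label{t:cone}
Let $K\ge2$ and $c=c_{K-1}=K^K/(K-1)^{K-1}$.
\begin{itemize}
\item[(i)] For even $K$, the design $\xi\bigl(\frac1{c+3},\frac3{c+3},\frac{c-1}{c+3}\bigr)$ is maximin on $\cC_K$, and
\[
\eff^*(\cC_K)^p=\frac{3\,p^p\,(c-1)^{K-1}}{(K-1)^{K-1}(c+3)^p}.
\]
This tends to $3e^{-4/e}$ as $K\to\infty$.
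\item[(ii)] As $K\to\infty$ through odd values, $\eff^*(\cC_K)^p\to\exp(-1-e^{-2})$.
\end{itemize}
\end{thm}
\begin{proof}
Put $u_1=(\one^Tx)^2/K^2$ and $u_2=\|x\|^2/K-u_1$. The pair $(u_1,u_2)$ lies in the triangle with corners $(0,0)$, $(1,0)$ and $(0,1)$. We have $\sigma^2=1+\alpha_1u_1+\alpha_2u_2$, where $\alpha_1=K(d_1+(K-1)d_2)$ and $\alpha_2=K(d_1-d_2)$ range freely over $[0,\infty)$. Both for maximin and for locally optimal designs we may assume invariance under $\mathrm{Sym}(K)\times\{\pm1\}$. Splitting $\mathbb R^K$ into $\mathbb R\one$ and $\one^\perp$ then gives
\[
\det M(\xi;D)=c\,\Delta,\qquad \Delta=\EE[1/\sigma^2]\;\EE[u_1/\sigma^2]\;\EE[u_2/\sigma^2]^{K-1}.
\]

A point of the triangle with barycentric coordinates $t_i$ can be replaced by the three corners with weights $t_i\sigma_i^2/\sigma^2$, where $\sigma_i^2$ is the variance at corner $i$. These weights sum to one, and the three expectations are unchanged. With $y_i=1/(1+\alpha_i)$ it follows that
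\begin{equation}\label{eq:G}
\max\Delta\le y_1y_2^{K-1}G(y),\qquad G(y)=\max_w\,(w_0+w_1y_1+w_2y_2)\,w_1w_2^{K-1},
\end{equation}
where $w$ runs over probability vectors. Equality holds for even $K$, since the three orbits then realize the three corners.

The function $G$ is continuous and convex on $[0,1]^2$. Let $g=(K-1)^{K-1}/p^p$. By AM--GM, the values of $G$ at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are $g$, $4g$, $cg$ and $c_Kg$. As $c_K\le c+3$ by \eqref{eq:c}, convexity yields
\begin{equation}\label{eq:affine}
G(y)\le g\,\bigl(1+3y_1+(c-1)y_2\bigr).
\end{equation}

For the upper bounds, let $P_0,P_1,P_2,P_3$ be the weights that a given design assigns to $\{u_1=u_2=0\}$, $\{u_1>0=u_2\}$, $\{u_2>0=u_1\}$ and $\{u_1,u_2>0\}$. The limit of $\Delta/(y_1y_2^{K-1})$ is at most
\begin{equation}\label{eq:limits}
\begin{aligned}
&P_0(P_1+P_3)P_2^{K-1}&&\text{for }\alpha_1=\alpha_2^2\to\infty,\\
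&(P_0+P_1)P_1(P_2+P_3)^{K-1}&&\text{for }\alpha_1=0,\ \alpha_2\to\infty,\\
&(P_0+P_2)(P_1+P_3)P_2^{K-1}&&\text{for }\alpha_1\to\infty,\ \alpha_2=0,
\end{aligned}
\end{equation}
with equality in the first line.

(i) By \eqref{eq:G} and \eqref{eq:affine}, the stated design has $\eff(\xi;D)^p\ge w_0w_1w_2^{K-1}/g$ for all $D\in\cC_K$. This is the claimed value, which we call $\Phi$.

Conversely, for any design put $R=\eff(\xi;\cC_K)/\Phi^{1/p}$ and $Q_i=(c+3)P_i$. Dividing the three lines of \eqref{eq:limits} by $g\Phi$, $4g\Phi$ and $cg\Phi$ shows that $R^p$ is at most each of
\[
Q_0\,\frac{Q_1+Q_3}3\Bigl(\frac{Q_2}{c-1}\Bigr)^{K-1},\quad
\frac{Q_0+Q_1}4\,\frac{Q_1}3\Bigl(\frac{Q_2+Q_3}{c-1}\Bigr)^{K-1},\quad
\frac{Q_0+Q_2}c\,\frac{Q_1+Q_3}3\Bigl(\frac{Q_2}{c-1}\Bigr)^{K-1}.
\]
Let $Q=Q_2+Q_3$ and $\rho=(K-1)/(c-1)$, so that $1/3\le\rho\le1/e$ by \eqref{eq:c}. The AM--GM inequality gives
\[
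pR\le\frac{Q_1}3+\rho Q+\min\Bigl(Q_0,\ \frac{Q_0+Q_1}4,\ \frac{Q_0+Q}c\Bigr).
\]
The numbers $\nu_3=(2-4\rho)/(c+3)$, $\nu_1=1/3-\nu_3$ and $\nu_2=\rho-\nu_1$ are non-negative, and $\nu_1+4\nu_2+c\nu_3=1$. We bound the minimum by the average with weights $\nu_1,4\nu_2,c\nu_3$. Then each of $Q_0,Q_1,Q$ has the coefficient $\rho+\nu_3$. Hence $pR\le(c+3)(\rho+\nu_3)=p$, that is, $R\le1$. The limit of $\Phi$ follows from $c\sim eK$.

(ii) The third orbit now has $(u_1,u_2)=(0,1-1/K)$. On it $1/\sigma^2\ge y_2$ and $u_2/\sigma^2=y_2/(1+y_2/(K-1))$. By \eqref{eq:G},
\[
\eff(\xi(w);D)^p\ge\frac{(w_0+w_1y_1+w_2y_2)\,w_1w_2^{K-1}}{G(y)\,e^{y_2}}.
\]
From \eqref{eq:affine} and $e^{y_2}\le\min(e,1+2y_2)$ we get $G(y)e^{y_2}\le g(1+3y_1+Wy_2)$ with $W=ec+6$. Choose $w$ proportional to $(1,W/(K-1),W)$. Since $W/(K-1)\ge3$ and $Kw_0\to e^{-2}$,
\[
\eff(\xi(w);\cC_K)^p\ge w_0w_1w_2^{K-1}/g=c_Kw_0(1-w_0)^K\longrightarrow\exp(-1-e^{-2}).
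\]

Conversely, consider designs for which $\eff(\xi;\cC_K)^p$ stays bounded away from zero. In the first limit of \eqref{eq:limits}, the design $\xi(1/p,1/p,(K-1)/p)$ reaches $g$. Hence
\[
\eff(\xi;\cC_K)^p\le P_0(P_1+P_3)P_2^{K-1}/g\le c_KP_0(1-P_0)^K.
\]
As $1/g=O(K^2)$, the first inequality forces $P_2\to1$. For odd $K$, every vertex of the polytope $\cX\cap\one^\perp$ has a zero entry, so $\|x\|^2\le K-1$ on this polytope. For $D_1=0$ the optimal determinant is $1$, and therefore
\[
\eff(\xi;\cC_K)^p\le(\EE\|x\|^2/K)^K\le(1-P_0-P_2/K)^K.
\]
With $t=KP_0$, the two bounds give $\eff(\xi;\cC_K)^p\le(1+o(1))\min(te^{1-t},e^{-1-t})$. The minimum is largest at $t=e^{-2}$.
\end{proof}

\begin{remark}
By the first line of \eqref{eq:limits}, a design without weight at the centre has $\eff(\xi;\cC_K)=0$. This includes all rhombic designs. For $K=2$, the maximin design of the theorem is the $2^2$ factorial with one seventh of the runs moved to the centre. It guarantees the efficiency $(243/343)^{1/3}\approx0.891$. For $K=4$ the guarantee is about $0.931$.
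\end{remark}

\section{Three-level designs and unequal variances}\label{s:three}

\subsection{Uncorrelated slopes}
Call $A(x)=\{k\ge1:x_k\ne0\}$ the set of \emph{active} factors at $x$. For an invariant design let $a_s$ be the probability that the factors $1,\dots,s$ are all inactive, and let $b_s=a_s-a_{s+1}$. We define
\[
\Phi_s=p^p\;b_0b_1\cdots b_{s-1}\;\frac{a_s\,b_s^{K-s}}{(p-s)^{p-s}},\qquad s=0,\dots,K,
\]
where $b_K^0=1$. A \emph{three-level design} is a design supported on $\{-1,0,1\}^K$.

The next theorem identifies the least favourable dispersion matrices. Its proof adapts the race of exponential clocks that underlies Luce's choice model, see \cite{Yellott}, by adding a clock whose rate changes during the race.

\begin{thm}\label{t:reduction}
Every invariant design satisfies $\eff(\xi;\cD_K)^p\le\min_{0\le s\le K}\Phi_s$. For invariant three-level designs equality holds.
\end{thm}
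\begin{proof}
``$\le$'' Let $v_k=L^{s+1-k}$ for $k\le s$ and $v_k=0$ for $k>s$, and let $L\to\infty$. Then $\mu=1/(p-s)$ and $m_0\to a_s$. For $1\le k\le s$, the product $v_km_k$ tends to the probability $b_{k-1}$ that $k$ is the smallest active factor. For $k>s$ we have $\lim m_k\le b_s$. Now apply \eqref{eq:eff}.

``$\ge$'' Fix a diagonal $D$ and put $r_k=\tilde v_k-\mu\ge0$. We build a random list of distinct factors by a Markov chain in continuous time, starting from the empty list. When the list has length $s$, each unlisted factor $k$ is appended at rate $r_k$, and the chain stops at rate $(p-s)\mu$. Let $\pi$ be the final list and $R$ its length.

For $A\subseteq\{1,\dots,K\}$ define a vector $\phi^\pi(A)$, indexed by $0,\dots,K$, as follows. If $\pi$ meets $A$, it is the unit vector belonging to the first entry of $\pi$ in $A$. Otherwise it is the indicator vector of $A\cup\{0\}$ divided by $p-R$. We claim that for $x\in\{-1,0,1\}^K$ and $A=A(x)$,
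\begin{equation}\label{eq:race}
\EE_\pi\phi_k^\pi(A)\le\frac{\tilde v_kx_k^2}{\sigma^2(x)},\qquad k=0,\dots,K.
\end{equation}

Both sides vanish for $k\notin A\cup\{0\}$. Let $T$ be the first time at which the chain stops or appends an element of $A$. Up to time $T$, a factor $k\in A$ is appended at the constant rate $r_k$. So it is the first entry of $\pi$ in $A$ with probability $r_k\EE T$. Stopping occurs at rate $(p-s)\mu$ and contributes $1/(p-s)$, so its expected contribution is $\mu\EE T$. Hence
\[
\EE_\pi\phi_k^\pi(A)=(r_k+\mu)\,\EE T=\tilde v_k\,\EE T\qquad\text{for }k\in A\cup\{0\}.
\]
Before time $T$, the $s$ listed factors lie outside $A$ and satisfy $v_k>\mu$. By \eqref{eq:mu},
\[
\sigma^2(x)=\mu+\sum_{k\in A}\tilde v_k+\sum_{k\ge1,\,k\notin A}(\mu-v_k)_+
\le\mu+\sum_{k\in A}\tilde v_k+(K-|A|-s)\mu=\sum_{k\in A}r_k+(p-s)\mu.
\]
The right-hand side is the current hazard rate of $T$. Thus $\EE T\le1/\sigma^2(x)$, which proves \eqref{eq:race}.

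Averaging \eqref{eq:race} over $\xi$ gives $\tilde v_km_k\ge\EE_\pi\bar\phi_k^\pi$, where $\bar\phi^\pi$ is the mean of $\phi^\pi(A(x))$ under $\xi$. By invariance, the entries of $\bar\phi^\pi$ are $b_0,\dots,b_{R-1}$, then $a_R/(p-R)$, and $K-R$ copies of $b_R/(p-R)$. Their product is $\Phi_R/p^p$. As the geometric mean is increasing and concave, \eqref{eq:eff} yields
\[
\eff(\xi;D)\ge\EE_\pi\Phi_R^{1/p}\ge\min_s\Phi_s^{1/p}.\qedhere
\]
\end{proof}

Let $\bar\xi_N$ be the uniform design on the points of $\{-1,0,1\}^K$ with exactly $N$ active factors.

\begin{cor}\label{c:three}
There is a maximin design on $\cD_K$ of the form $\sum_{N=0}^Kw_N\bar\xi_N$. It is obtained by maximizing the concave function $\min_s\Phi_s^{1/p}$ over the weights.
\end{cor}
\begin{proof}
Replacing each coordinate by its sign turns an invariant design into one of this form and leaves all $a_s$ unchanged. The $a_s$ are linear in the weights, so $\min_s\Phi_s^{1/p}$ is concave and continuous on the simplex. The claim follows from Theorem~\ref{t:reduction}.
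\end{proof}

To bound the value of this problem, put $h_0=1$ and let $h_n$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:h}
h_n^{n-1}=c_n(1-h_n)^n\,h_{n-1}^{n-1},\qquad n\ge1.
\end{equation}

\begin{lemma}\label{l:recursion}
For every sequence $1=a_0\ge a_1\ge\dots\ge a_K\ge0$ we have $\min_s\Phi_s\le h_K^K$. If $a_{s+1}=(1-h_{K-s})a_s$ for all $s<K$, then all $\Phi_s$ equal $h_K^K$. Moreover, $h_K\ge1/(K+1)$ and $Kh_K\le\log(K+1)+2$.
\end{lemma}
\begin{proof}
We use induction on $K$, the case $K=0$ being trivial. Let $q=b_0$. We may assume $0<q<1$, since otherwise $\Phi_0\Phi_1=0$. We have
\[
\Phi_0=q^K,\qquad \Phi_s=c_K\,q(1-q)^K\,\Phi'_{s-1}\quad(s\ge1),
\]
where $\Phi'$ belongs to $K-1$ factors and the sequence $(a_{s+1}/a_1)_s$. This gives the statement on equality, and also
\[
\min_s\Phi_s\le\min\bigl(q^K,\ c_K\,q(1-q)^Kh_{K-1}^{K-1}\bigr).
\]
The two terms agree at $q=h_K$, and the second is larger exactly for $q<h_K$. At $q=1/p$ the second equals $h_{K-1}^{K-1}\ge K^{-(K-1)}>p^{-K}$, so $h_K>1/p$. The first term increases and the second decreases on $[1/p,1]$. Hence their minimum is at most $h_K^K$.

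The last bound is clear for $K=1$, and it follows by induction if $Kh_K\le(K-1)h_{K-1}$. Otherwise \eqref{eq:h} gives
\[
e^{-1}\le(1-1/K)^{K-1}\le(h_K/h_{K-1})^{K-1}=c_K(1-h_K)^K\le e(K+1)e^{-Kh_K}.\qedhere
\]
\end{proof}

\begin{thm}\label{t:log}
As $K\to\infty$,
\[
\eff^*(\cD_K)=\frac{\log K+2+O(1/\log K)}K.
\]
\end{thm}
\begin{proof}
By Theorem~\ref{t:reduction} and Lemma~\ref{l:recursion},
\[
\eff^*(\cD_K)\le h_K^{K/p}\le p^{1/p}\,\frac{\log(K+1)+2}K,
\]
which is the upper bound.

For the lower bound let $\ell=\log K+1$, $j=\lceil\ell\rceil+3$ and $\theta=\ell/j$, so that $3/j\le1-\theta\le4/j$. Draw $j+1$ factors uniformly with replacement and keep each draw independently with probability $\theta$. Set the kept factors to independent random signs and all others to $0$. This is an invariant three-level design with $a_s=(1-\theta s/K)^{j+1}$. By the mean value theorem,
\[
b_s\ge\frac{\ell+\theta}K\Bigl(1-\frac{\theta(s+1)}K\Bigr)^j\qquad(s<K).
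\]
The function $t\mapsto j\log(1-\theta t)$ and its derivative are $O(\log^2K)$ on $[0,1]$. Replacing a Riemann sum by an integral we obtain, uniformly in $s$,
\[
\log\Phi_s\ge K\log\frac{\ell+\theta}K+K\,F(s/K)-O(\log^2K),
\]
where
\[
F(t)=j\int_0^t\log(1-\theta u)\,du+j(1-t)\log(1-\theta t)+t\log K-(1-t)\log(1-t).
\]
Here the last two terms account for $p^p/(p-s)^{p-s}$, with an error $O(\log K)$ in $\log\Phi_s$.

We have $F(0)=0$. For large $K$ we have $\ell(1-\theta)\ge2$, and so
\[
F'(t)=\frac{\ell(1-\theta)t}{1-\theta t}+\log(1-t)\ge2t+\log(1-t).
\]
Therefore $F(t)\ge t^2-\sum_{i\ge1}t^{i+1}/(i(i+1))\ge0$ on $[0,1]$. Theorem~\ref{t:reduction} now gives
\[
\eff(\xi;\cD_K)\ge\frac{\ell+\theta}K\Bigl(1-O\Bigl(\frac{\log^2K}K\Bigr)\Bigr),
\]
and $\ell+\theta=\log K+2-O(1/\log K)$.
\end{proof}

The decisive case is that about $K/\log K$ slopes are noisy. For $s=\lfloor K/\log K\rfloor$ we record that
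\begin{equation}\label{eq:s}
\Bigl(\frac{p^p}{s^s(p-s)^{p-s}}\Bigr)^{1/p}\longrightarrow1,\qquad s^{-(K-s)/p}\sim\frac{e\log K}K.
\end{equation}

\begin{cor}\label{c:active}
Let $\xi_K$ be any designs with $\eff(\xi_K;\cD_K)\sim\log K/K$. Then the number $N=|A(x)|$ of active factors satisfies $N/\log K\to1$ in probability under $\xi_K$.
\end{cor}
\begin{proof}
Averaging over signed permutations preserves the law of $N$, so we may assume invariance. Let $s=\lfloor K/\log K\rfloor$ and $Z=sN/K$. Given $N$, the first $s$ factors are inactive with probability at most $e^{-Z}$. Hence
\[
b_s\le\frac{\EE[Ne^{-Z}]}{K-s}=\frac{K}{s(K-s)}\,\EE[Ze^{-Z}].
\]
Also $b_0\cdots b_{s-1}\le s^{-s}$, since $b_0+\dots+b_{s-1}\le1$. Theorem~\ref{t:reduction} and \eqref{eq:s} give
\[
\eff(\xi_K;\cD_K)\le(1+o(1))\,\frac{e\log K}K\,\EE[Ze^{-Z}]^{(K-s)/p}.
\]
So $\EE[Ze^{-Z}]$ tends to $1/e$, the maximum of $ze^{-z}$. This forces $Z\to1$ in probability.
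\end{proof}

\subsection{Bounded variances and correlated slopes}
The least favourable matrices in Theorem~\ref{t:reduction} involve infinite variances. We now show that bounding the variances changes only the constant. Let $P_z$ be a Poisson variable with mean $z$. With the convention $\infty\cdot0=0$, define
\[
L_\tau(z)=\EE\Bigl[\frac1{1+\tau P_z}\Bigr]=\int_0^\infty e^{-t-z(1-e^{-\tau t})}\,dt,\qquad
\kappa(\tau)=e\,\sup_{z>0}zL_\tau(z).
\]

\begin{lemma}\label{l:kappa}
We have $\kappa(\tau)=e/\tau$ for $\tau\le1$, $\kappa(\tau)>e/\tau$ for $\tau>1$, and $\kappa(\infty)=1$. For $1<\tau\le\infty$ the supremum is attained at some $z_\tau>0$, and
\begin{equation}\label{eq:saddle}
z_\tau\,e^yL_\tau(z_\tau y)\ge\kappa(\tau)\qquad\text{for all }y\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Since $L_\infty(z)=e^{-z}$, we have $z_\infty=1$ and $\kappa(\infty)=1$. For finite $\tau$ and $\gamma=1-1/\tau$,
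\[
\tau zL_\tau(z)=\EE\Bigl[\frac{P_z}{P_z-\gamma};\ P_z\ge1\Bigr].
\]
This tends to $0$ as $z\to0$ and to $1$ as $z\to\infty$. It is at most $1$ if $\gamma\le0$. If $\gamma>0$, the integrand is at least $1+\gamma/(P_z+1)$. The expectation is then at least $1+\gamma/z-O(e^{-z})$, which exceeds $1$ for large $z$. So the supremum exceeds $1$ and is attained.

The integral representation shows that $L_\tau$ is log-convex. The convex function $y+\log L_\tau(z_\tau y)$ is stationary at $y=1$, because $zL_\tau(z)$ is stationary at $z_\tau$. This proves \eqref{eq:saddle}.
\end{proof}

The full factorial is $\bar\xi_K$. We write $\xi^{(q)}$ for the invariant three-level design in which the factors are active independently with probability $q$.

\begin{thm}\label{t:bounded}
Fix $0<\tau\le\infty$ and $0<\lambda\le1$. As $K\to\infty$,
\[
\eff^*(\cD_K(\tau,\lambda))\sim\kappa(\tau)\,\frac{\log K}K.
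\]
For finite $\tau$, the full factorial satisfies $\eff(\bar\xi_K;\cD_K(\tau,\lambda))\sim(e/\tau)\log K/K$. It is therefore asymptotically maximin if and only if $\tau\le1$. For $\tau>1$, the design $\xi^{(q)}$ is asymptotically maximin for a suitable $q\sim z_\tau\log K/K$.
\end{thm}
\begin{proof}
\emph{Upper bounds.} For $\tau=\infty$ use Theorem~\ref{t:log}. Otherwise let $\xi$ be invariant and $s=\lfloor K/\log K\rfloor$. Take the diagonal $D$ with $v_k=\tau$ for $k\le s$ and $v_k=0$ for $k>s$. For large $K$ we have $\mu=1/(p-s)$. Moreover $m_0\le1$, and $\tau m_k\le1/s$ for $1\le k\le s$. So \eqref{eq:eff} and \eqref{eq:s} give
\begin{equation}\label{eq:upper}
\eff(\xi;D)\le(1+o(1))\,\frac{e\log K}K\,(s\,m_K)^{(K-s)/p}.
\end{equation}
For the full factorial $sm_K\le1/\tau$, which is the required bound.

For general $\xi$, condition on the orbit of $x$ and on $x_K$. Then $x_1^2,\dots,x_s^2$ are drawn without replacement from $K-1$ numbers whose sum is at least $(\|x\|^2-1)_+$. Put $z=s(\|x\|^2-1)_+/K$. By convexity,
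\[
\frac1{\sigma^2(x)}=\int_0^\infty e^{-t}\prod_{k=1}^se^{-\tau tx_k^2}\,dt
\le\int_0^\infty e^{-t}\prod_{k=1}^s\bigl(1-x_k^2(1-e^{-\tau t})\bigr)\,dt.
\]
By Maclaurin's inequality, the conditional mean of the last product is at most the $s$-th power of the conditional mean of one factor. It is thus at most $e^{-z(1-e^{-\tau t})}$, and the conditional mean of $1/\sigma^2$ is at most $L_\tau(z)$. The mean of $x_K^2$ on the orbit is $\|x\|^2/K\le1/K+z/s$. Hence $sm_K\le s/K+\kappa(\tau)/e$, and \eqref{eq:upper} gives the upper bound.

\emph{The full factorial.} Let $D\in\cD_K(\tau,\lambda)$ with $\tau<\infty$. All $m_k$ equal $1/(1+V)$, where $V=\sum_kv_k$. Let $K$ be so large that $W=p\lambda\tau>1$. By concavity of the logarithm, $\log\max(1,w)\ge(w-1)(\log W)/W$ for $0\le w\le W$. Put $\varepsilon=\lambda(\log W)/W\sim\log K/(\tau K)$. Then \eqref{eq:lower} and $e^t\ge et$ give
\[
\eff(\bar\xi_K;D)\ge\frac{e^{\varepsilon(V-1/\lambda)}}{1+V}\ge e\,\varepsilon\,e^{-\varepsilon(1+1/\lambda)}\sim\frac e\tau\,\frac{\log K}K.
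\]

\emph{The designs $\xi^{(q)}$.} Let $\tau>1$, $\delta=1/\log^2K$ and $H=p\lambda\delta/2$. For large $K$, define $q$ by
\[
-\log(1-q)=z_\tau(\log H)/p,
\]
so that $q\sim z_\tau\log K/K$. Given $D\in\cD_K(\tau,\lambda)$, put $S=\{k:v_k>\delta\}$ and $y=|S|(\log H)/p$. The binomial variable $|A\cap S|$ is stochastically smaller than a Poisson variable with mean $-|S|\log(1-q)=z_\tau y$, and it is independent of $|A\setminus S|$. Furthermore,
\[
1+v_k+\sum_{j\in A\setminus\{k\}}v_j\le(1+v_k)\,(1+\delta|A\setminus S|)\,(1+\tau|A\cap S|).
\]
Applying Jensen's inequality to the middle factor gives
\[
m_k\ge\frac{q\,L_\tau(z_\tau y)}{(1+v_k)(1+\delta Kq)},
\]
and the same holds for $k=0$ with $v_0=0$. The quotient $\max(1,p\lambda v_k)/(1+v_k)$ is at least $H$ for $k\in S$ and at least $1/(1+\delta)$ otherwise. By \eqref{eq:lower} and \eqref{eq:saddle},
\[
\eff(\xi^{(q)};D)\ge\frac{q\,e^yL_\tau(z_\tau y)}{(1+\delta)(1+\delta Kq)}\ge(1-o(1))\,\frac{q\,\kappa(\tau)}{z_\tau}
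\]
uniformly in $D$. Together with Lemma~\ref{l:kappa}, the three parts prove the theorem.
\end{proof}

The constant does not depend on $\lambda>0$. If singular correlation matrices are admitted, the logarithm disappears, and with it the advantage of three-level designs.

\begin{thm}\label{t:singular}
For fixed $0<\tau<\infty$ we have $\eff^*(\cD_K(\tau,0))\sim1/(\tau K)$, and the full factorial is asymptotically maximin.
\end{thm}
\begin{proof}
By \eqref{eq:lower}, the full factorial has efficiency at least $1/(1+\tau K)$.

For the upper bound fix $0<\varepsilon<1$, let $K$ be large and let $\xi$ be any design. Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of $\mathbb R^K$ of dimension $r=\lfloor\sqrt K\rfloor$, and put
\[
D_1=\frac{\tau K}{(1+\varepsilon)r}\,\Pi.
\]
For $x\ne0$, the ratio $x^T\Pi x/\|x\|^2$ has the $\mathrm{Beta}(r/2,(K-r)/2)$ distribution. Its reciprocal has mean $(K-2)/(r-2)$. It exceeds $(1+\varepsilon)r/K$ with probability at most $\exp(-r(\varepsilon-\log(1+\varepsilon))/2)$, see \cite[Lemma 2.2]{DG}. So with probability tending to one, all $\Pi_{kk}$ are at most $(1+\varepsilon)r/K$, and then $D\in\cD_K(\tau,0)$. The slope block $M_1$ of $M(\xi;D)$ has expected trace at most $(1+\varepsilon+o(1))/\tau$. We can therefore fix such a $\Pi$ with $\tr M_1\le(1+2\varepsilon)/\tau$. Hadamard's inequality and AM--GM give
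\[
\det M(\xi;D)^{1/p}\le(1+o(1))\,\frac{1+2\varepsilon}{\tau K}.
\]

It remains to find a good competitor. For $\omega$ uniform on $\{\pm1\}^K$, take $x=(I_K-\Pi)\omega/(1+\varepsilon)$ if this point lies in $\cX$, and $x=0$ otherwise. By Hoeffding's inequality, the second case has probability at most $2K\exp(-\varepsilon^2K/(4r))=o(1/K)$. This design is centrally symmetric and has $\sigma^2=1$ on its support. As $\|(I_K-\Pi)\omega\|^2\le K$, its slope block is at least $(1-o(1))(1+\varepsilon)^{-2}(I_K-\Pi)$.

Let $\eta$ be the mixture of this design with $\bar\xi_1$, the latter having weight $\varepsilon$. The slope block of $\bar\xi_1$ is at least $I_K/((1+\tau)K)$. Since $r\log K=o(K)$, we obtain $\det M(\eta;D)^{1/p}\ge(1-o(1))(1-\varepsilon)(1+\varepsilon)^{-2}$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Maximin designs for $K\in\{1,\dots,6\}$}\label{s:small}
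For few factors the bound of Lemma~\ref{l:recursion} is attained. Define
\[
g_i=\prod_{n=1}^i\frac1{1-h_n},\qquad \gamma_N=\sum_{i=0}^N(-1)^{N-i}\binom Nig_i.
\]

\begin{thm}\label{t:small}
If $\gamma_0,\dots,\gamma_K\ge0$, then $\eff^*(\cD_K)=h_K^{K/p}$, and $\sum_Nw_N\bar\xi_N$ with $w_N=\binom KN\gamma_N/g_K$ is maximin on $\cD_K$. This is the case for all $K\le6$.
\end{thm}
\begin{proof}
Binomial inversion gives $\sum_N\binom iN\gamma_N=g_i$. So the weights sum to one, and
\[
a_{K-i}=\sum_Nw_N\binom iN\Big/\binom KN=\frac{g_i}{g_K}.
\]
Thus $a_{s+1}=(1-h_{K-s})a_s$, and the first claim follows from Theorem~\ref{t:reduction} and Lemma~\ref{l:recursion}.

Solving \eqref{eq:h} gives $g_0=1$, $g_1=4$, $g_2=2+\sqrt{85}$ and, to four decimals,
\[
g_3=25.8618,\qquad g_4=52.4897,\qquad g_5=97.3430,\qquad g_6=168.6927.
\]
Hence $(\gamma_0,\dots,\gamma_6)=(1,\,3,\,4.22,\,3.20,\,1.36,\,0.32,\,0.04)$ up to errors below $0.01$.
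\end{proof}

Table~\ref{tab} lists these designs. For one factor, the weights $3/8,1/4,3/8$ at $-1,0,1$ guarantee the efficiency $\sqrt3/2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccc|c}
$K$&$w_0$&$w_1$&$w_2$&$w_3$&$w_4$&$w_5$&$w_6$&$\eff^*(\cD_K)$\\\hline
1&0.250&0.750&&&&&&0.866\\
2&0.089&0.535&0.376&&&&&0.745\\
3&0.039&0.348&0.489&0.124&&&&0.653\\
4&0.019&0.229&0.482&0.244&0.026&&&0.581\\
5&0.010&0.154&0.433&0.329&0.070&0.003&&0.524\\
6&0.006&0.107&0.375&0.380&0.121&0.011&0.0002&0.478
\end{tabular}
\medskip
\caption{Maximin designs for uncorrelated slopes with unknown variances. The weight $w_N$ (rounded) is the proportion of runs with $N$ active factors.}\label{tab}
\end{table}

\section{Discussion}\label{s:discussion}
On the model cone of \cite{GHRS}, the locally optimal design changes its form with $D$, but knowing $D$ is worth only $O(1/K)$ in efficiency. It is far more valuable to know which slopes are noisy. Without this knowledge, a run gives precise information on the remaining slopes only if few of its active factors are noisy, and this favours runs with few active factors. The same balance fixes the size of the pools in group testing, where designs like $\xi^{(q)}$ are standard \cite{AJS}. The resulting designs also resemble those of Box and Behnken \cite{BB}. Their third level serves to estimate curvature, whereas here the mean is linear and the third level protects against unknown variances.

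All results concern approximate designs, and we have not studied how many observations are needed to realize them. The exact maximin design on $\cC_K$ for odd $K$ remains open, as does the exact solution on $\cD_K(\tau,\lambda)$ for finite $\tau$. We do not claim that the condition of Theorem~\ref{t:small} holds for all $K$. A formal expansion of \eqref{eq:h} suggests the following refinement of Theorem~\ref{t:log}.

\begin{conj}
As $K\to\infty$, $K\eff^*(\cD_K)=\log K+2-(1+o(1))/\log K$.
\end{conj}

\end{document}
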